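# OPTIMAL SURVIVOR SEARCH PLANS WITH LOCAL RATE LIMITS CAN VISIT A CELL EXPONENTIALLY OFTEN

Claude

*Autonomous unpublished manuscript*

A stationary target lies in one of $n$ cells, and the distribution of its lifetime depends on the cell. Search effort becomes available at a constant rate, the detection function is exponential, and the aim is to find the target alive. We ask how often the optimal plan can leave a cell and come back to it.

Suppose that each cell has its own constant limit on the rate at which it can be searched. We construct problems with exponential lifetimes, and cells of very unequal areas, whose unique optimal plan visits one cell at least $3^{\lfloor (n-8)/6\rfloor}$ times. The number of visits can also be superpolynomial in the binary length of the data.

Without the local limits, every cell is visited $O(n)$ times, provided that the lifetimes are all exponential, all gamma, all truncated normal, all lognormal, or all Weibull with a common shape. An example with gamma lifetimes shows that this order is attained.

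## 1. Introduction

When the survivors of an accident can hold out longer in some places than in others, a search planner must weigh where they probably are against how much time they have left. Stone [9] formulated this problem and found necessary and sufficient conditions for optimality. He then solved the case of two cells with exponential lifetimes and exponential detection, where the optimal allocation changes at most once. He left open how difficult it is to obtain optimal plans when there are many cells or other lifetime distributions.

We approach this question through the size of the answer, measured by the number of separate visits that the optimal plan pays to a cell. The formulation in [9, (2.1)] includes a limit on the total rate of search and a limit on the rate at each location, although the theorem and the example there use only the first. We show that the second makes a decisive difference. With both limits in force, the simple form of the two-cell solution has no polynomial analogue for $n$ cells, even for exponential lifetimes and limits that are constant in time.

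The closest later work that we know is that of Nakai [7, §1.3], who obtained optimality conditions and policies for a related model with location-dependent lifetimes, and of Discenza and Stone [2], who gave conditions and algorithms for survivors that move and change state. We know of no earlier lower bound on the number of visits that grows with $n$.

Long solution paths are familiar elsewhere in optimization. Exponential examples are known for linear programs [4], network flows [11], and the Lasso [5], and Fuller's problem [3] has infinitely many switches. Those examples draw on a specially built matrix or network, or on second-order dynamics. In the survivor problem each control drives a single integrator, the objective is separable and strictly concave, and the cells interact only through the sum of their search rates.

Section 2 states the problem. Section 3 proves the exponential lower bound. Section 4 proves a linear upper bound for standard lifetime families when the local limits are absent, and Section 5 gives an example attaining that order.

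## 2. Statement of problem

The search region consists of $n$ disjoint cells. Cell $j$ is described by

(i) its area $v_j>0$;

(ii) the value $p_j>0$ of the prior density on it, where $\sum_j v_jp_j=1$; and

(iii) a lifetime density $f_j$, positive and continuously differentiable on $(0,\infty)$, with finite mean.

Effort density $z$ at the target's position detects it with probability $1-e^{-z}$. By Jensen's inequality, an optimal plan spreads its effort evenly within each cell. A *plan* is therefore a family of measurable rates $\psi_j\ge0$ on $[0,\infty)$ such that, for a.e. $t$,

$$
\text{(a)}\quad \psi_j(t)\le c_j \ \text{ for all } j,\qquad\qquad \text{(b)}\quad \sum_j v_j\psi_j(t)\le m. \tag{2.1}
$$

Here $0<m<\infty$ and $0<c_j\le\infty$ are constants with $\sum_j v_jc_j\ge m$. We call the $c_j$ the *local limits*. Put

$$
\varphi_j(t)=\int_0^t\psi_j(s)\,ds,\qquad H_j(t)=p_jf_j(t)e^{-\varphi_j(t)},\qquad D_j(t)=\int_t^\infty H_j(s)\,ds.
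$$

The probability of finding the target alive is $\mathbf P[\psi]=1-\sum_j v_jD_j(0)$.

The plans form a convex, weak\* compact subset of $L_\infty$, on which $\mathbf P$ is weak\* continuous and strictly concave. Hence there is exactly one optimal plan, up to null sets. Differentiating along segments shows that $\psi$ is optimal if and only if every plan $\tilde\psi$ satisfies

$$
\sum_j v_j\int_0^\infty H_j(\tilde\varphi_j-\varphi_j)\,dt=\sum_j v_j\int_0^\infty D_j(\tilde\psi_j-\psi_j)\,dt\le0. \tag{2.2}
$$

Equivalently, for a.e. $t$ there is equality in (2.1)(b), and

$$
D_i(t)>D_j(t)\quad\Longrightarrow\quad \psi_i(t)=c_i\ \text{ or }\ \psi_j(t)=0. \tag{2.3}
$$

When every $c_j$ is infinite, this is the condition of [9, Theorem 3.2] with multiplier $\lambda=\max_jD_j$.

Let $Z_j$ be the support in $(0,\infty)$ of the measure $\psi_j(t)\,dt$. A *visit* to cell $j$ is a connected component of $Z_j$.

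## 3. An exponential lower bound for plans with local limits

**Theorem 3.1.** *Let $q,K\ge1$ be integers and $n=6qK+8$. There is an $n$-cell problem with exponential lifetimes and finite local limits whose optimal plan has the following property. For one cell $*$ and every integer $i$ with $0\le i<(2q+1)^K$,*

$$
\psi_*=c_*\ \text{ a.e. near } t=8i+4,\qquad \psi_*=0\ \text{ a.e. near } t=8i+2 \text{ and } t=8i+6.
$$

*In particular, cell $*$ is visited at least $(2q+1)^K$ times. The areas, prior densities, death rates and rate limits are rational, with total binary length $O(n^36^K)$.*

The idea is as follows. Suppose that a cell is crowded out of the search during a short window of time. Because of its local limit, it can make up the loss only by being searched at full rate for a long period before and after the window. Other cells react in the opposite way: they take much effort inside the window and none for a long period around it. We choose a group of cells whose reactions cancel, except in the original window and near the ends of the long periods. At those ends they leave weaker copies of the original disturbance. A second group reacts to all the copies, and so on.

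We first define the shape of the disturbance. Let $\gamma_1=5$, $\gamma_2=-4$, $\gamma_3=1$ and $\gamma_{-s}=-\gamma_s$, and put

$$
B(t)=\sum_{s\in\{\pm1,\pm2,\pm3\}}\gamma_s\,(s-t)_+^2 . \tag{3.1}
$$

Since $\sum\gamma_s=\sum\gamma_ss=\sum\gamma_ss^2=0$, the function $B$ is even and vanishes outside $[-3,3]$. It equals $2t^2-2$ on $[0,1]$, $(t-1)(7-3t)$ on $[1,2]$, and $(3-t)^2$ on $[2,3]$. Thus $B<0$ for $|t|<1$ and $B>0$ for $1<|t|<3$. On $[-3,3]$, $|B(t)|$ is at least the squared distance from $t$ to $\{\pm1,\pm3\}$, so

$$
\operatorname{meas}\{t\in[-3,3]:|B(t)|\le\varepsilon\}\le6\sqrt\varepsilon . \tag{3.2}
$$

Next we define the two reactions. For an integer $\ell\ge4$, let $F_\ell^+$ and $F_\ell^-$ be the $C^1$ piecewise quadratic functions that vanish for $|t|\ge\ell$ and satisfy, for $|t|<\ell$,

$$
(F_\ell^+)''=\begin{cases}-(\ell-2),&1<|t|<3,\\ 2,&\text{otherwise},\end{cases}
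\qquad
(F_\ell^-)''=\begin{cases}2\ell-2,&|t|<1,\\ -2,&\text{otherwise}.\end{cases}
$$

They exist because the prescribed second derivatives are even and have integral zero. Note that

$$
F_\ell^\pm(t)=\pm(\ell-|t|)_+^2\quad\text{for } |t|\ge3. \tag{3.3}
$$

Let $F$ be either function, and let $-\alpha<0<\beta$ be the extreme values of $F''$. Then, almost everywhere,

$$
\begin{aligned}
&\text{for } |t|<3:&& F''=-\alpha\ \text{ where } B>0, && F''=\beta\ \text{ where } B<0;\\
&\text{for } |t|>3:&& F''=-\alpha\ \text{ where } F<0, && F''=\beta\ \text{ where } F>0.
\end{aligned}\tag{3.4}
$$

**Proof of Theorem 3.1.** Put $Q=2q+1$ and $T=8Q^K$, so that $n\le T$. For $0\le k\le K$, divide $[0,T]$ into $Q^k$ intervals of length $L_k=T/Q^k$, and let $S_k$ be the set of their midpoints. Then

$$
S_k=\{\tau+iL_k:\ \tau\in S_{k-1},\ -q\le i\le q\},\qquad S_K=\{4,12,\dots,T-4\}.
$$

The disjoint intervals $[\tau-3,\tau+3]$, $\tau\in S_K$, are called *windows*. The *generation* of a window is the least $l$ such that its center lies in $S_l$.

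Choose a large integer $M$ and define scales by

$$
M_{K+1}=M,\qquad M_k=M_{k+1}^6\quad(0\le k\le K).
$$

We write $\tilde O(A)$ for a quantity of absolute value at most $T^aA$, where $a$ is an absolute constant that does not depend on $M$. Every requirement below that $M$ be large is met by taking $M$ to be a sufficiently high fixed power of $T$.

*Step 1: the cells.* There is a cell $0$ of area $1$. The other cells form groups $0,1,\dots,K+1$. To each of them we attach an area $v_j$ and a function $X_j$ on $[0,\infty)$. Below, $s$ ranges over $\{\pm1,\pm2,\pm3\}$, and $\sigma(s)$ is the sign of $-\gamma_s$.

Group $0$ has one cell for each $s$, with

$$
v_j=|\gamma_s|/M_0,\qquad X_j(t)=\sigma(s)M_0^2\,(T/2+s-t)_+^2 .
$$

For $1\le k\le K$, group $k$ has one cell for each pair $(i,s)$ with $1\le i\le q$, with

$$
v_j=|\gamma_s|/M_k,\qquad X_j(t)=M_k^2\sum_{\tau\in S_{k-1}}F^{\sigma(s)}_{iL_k+s}(t-\tau).
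$$

The summands have disjoint supports, since $5\le iL_k+s<L_{k-1}/2$. Group $K+1$ consists of the single cell $*$, with

$$
v_*=1/M,\qquad X_*(t)=M^2\sum_{\tau\in S_K}F_4^+(t-\tau).
$$

This makes $6qK+8$ cells in all, and every $X_j$ vanishes on $[T,\infty)$.

In group $0$ put $\alpha_j=\beta_j=2M_0^2$. In the other groups let $-\alpha_j$ and $\beta_j$ be the extreme values of $X_j''$. In particular, $\alpha_*=\beta_*=2M^2$. For $j$ in group $k$, each of $X_j,X_j',\alpha_j,\beta_j$ is $\tilde O(M_k^2)$. Define

$$
\Lambda_k=-\sum_{j\in\text{group }k}v_jX_j,\qquad U_k=\sum_{l<k}\Lambda_l,\qquad X_0=U_{K+2},
$$

$$
\alpha_0=\beta_0=1+\sum_{j\ne0}v_j(\alpha_j+\beta_j).
$$

Then $\Lambda_k$ and $\Lambda_k'$ are $\tilde O(M_k)$, and $\sum_jv_jX_j=0$.

By (3.1), $\Lambda_0(t)=M_0B(t-T/2)$. For $1\le k\le K$ and $|t|\ge3$, equations (3.1) and (3.3) give

$$
-\sum_{i,s}|\gamma_s|\,F^{\sigma(s)}_{iL_k+s}(t)=\sum_{i=1}^qB(|t|-iL_k).
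$$

Therefore, outside the windows of generation less than $k$,

$$
\Lambda_k(t)=M_k\sum_{\tau\in S_k\setminus S_{k-1}}B(t-\tau).
$$

It follows that, for $k\le K+1$, the function $U_k$ vanishes outside the windows of generation less than $k$. It also follows that, for $k\le K+2$,

$$
U_k(t)=M_lB(t-\tau)+\tilde O(M_{l+1})\quad\text{on a window with center }\tau\text{ and generation } l<k. \tag{3.5}
$$

*Step 2: the search problem.* Let $N=M_0^3$. For large $M$, this number exceeds all of $\alpha_j,\beta_j,|X_j'|,|U_k'|$. Put $\rho=N^{-2}$ and $\theta=N^{-11}$. Then $\theta N\le\rho/2$, and $e^{-\rho t}\ge\frac12$ on $[0,T]$. The data are $f_j(t)=r_je^{-r_jt}$ and

$$
r_j=\rho-\theta\alpha_j,\qquad c_j=\theta(\alpha_j+\beta_j),\qquad m=\theta\sum_jv_j\alpha_j,\qquad p_j=C\,\frac{1-\theta X_j'(0)}{r_j},
$$

where $C$ normalizes the prior.

All these numbers are positive and rational. Apart from the factor $C$, each has $O(6^K\log T)$ bits, and $C$ has $O(n6^K\log T)$ bits. Since $\log T=O(n)$, the total length is $O(n^36^K)$.

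Let $\psi$ be the optimal plan. The choice of $\alpha_0$ gives

$$
\sum_{j\ne0}v_jc_j<m<v_0c_0. \tag{3.6}
$$

Since all effort is used, $0<\psi_0<c_0$ a.e. Introduce the rescaled efforts

$$
y_j(t)=X_j'(0)+\varphi_j(t)/\theta-\alpha_jt .
$$

The constraints become $-\alpha_j\le y_j'\le\beta_j$ and $\sum_jv_jy_j=0$. In particular, $|y_j(t)|\le N(1+t)$.

Writing $a=\theta y_j(0)$ and $b=\theta(y_j(t)-y_j(0))$, we have $H_j(t)=Ce^{-\rho t}(1-a)e^{-b}$. Now

$$
|(1-a)e^{-b}-(1-a-b)|\le\left(\tfrac12b^2+|ab|\right)e^{|b|},
$$

with $|a|\le\theta N$ and $|b|\le\theta Nt\le\rho t/2$. Hence

$$
\left|\frac{H_0-H_j}{C\theta}-e^{-\rho t}(y_j-y_0)\right|\le\theta N^2(1+t)^2e^{-\rho t/2}. \tag{3.7}
$$

*Step 3: the optimal plan follows the functions $X_j'$.* Let $\langle g,h\rangle=\int_0^\infty e^{-\rho t}gh\,dt$. Put $w_j=y_j-X_j'$ and $d_j=\langle w_j,w_j\rangle^{1/2}$.

**Claim.** $d_0=\tilde O(1)$, and $d_j=\tilde O(M_k)$ for $j$ in group $k$.

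To prove the claim, fix $j$ in group $k$ and write

$$
d_j^2=\langle y_j-y_0,w_j\rangle+\langle y_0-U_k',w_j\rangle+\langle U_k'-X_j',w_j\rangle . \tag{3.8}
$$

For the first term, consider the plan obtained by replacing $y_j$ with $X_j'$ and $y_0$ with $y_0+v_jw_j$. It is feasible because $w_j(0)=0$, $-\alpha_j\le X_j''\le\beta_j$, and (3.6) holds. Condition (2.2) gives $\int_0^\infty(H_0-H_j)w_j\,dt\le0$. Since $|w_j|\le N(2+t)$, inequality (3.7) yields

$$
\langle y_j-y_0,w_j\rangle\le\theta N^3\int_0^\infty(2+t)^3e^{-\rho t/2}\,dt=O(\theta N^3\rho^{-4})=O(1).
$$

For the second term, note that $y_0-U_k'=w_0+\sum_{l\ge k}\Lambda_l'$. By the Cauchy–Schwarz inequality, this term is at most $(d_0+\tilde O(M_k))\,d_j$.

In the third term the integrand vanishes beyond $T$, so deleting the weight $e^{-\rho t}$ changes the value by $\tilde O(\rho N^2)=\tilde O(1)$. We then integrate by parts, using $w_j(0)=0$ and $X_j(T)=U_k(T)=0$:

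$$
\langle U_k'-X_j',w_j\rangle=\int_0^T(X_j-U_k)(y_j'-X_j'')\,dt+\tilde O(1). \tag{3.9}
$$

Outside the windows of generation less than $k$ we have $U_k=0$. On that set, $X_j''=\beta_j$ where $X_j>0$ and $X_j''=-\alpha_j$ where $X_j<0$. This follows from (3.4), or from the definition of $X_j$ if $k=0$. Since $-\alpha_j\le y_j'\le\beta_j$, the integrand in (3.9) is nonpositive there.

Consider a window with center $\tau$ and generation $l<k$. By (3.5) and $M_k\le M_{l+1}$, there is a number $R=\tilde O(M_{l+1}^2)$ such that

$$
|X_j-U_k+M_lB(t-\tau)|\le R
$$

throughout the window. Where $M_l|B(t-\tau)|>R$, the sign of $X_j-U_k$ is opposite to that of $B(t-\tau)$, and the integrand is again nonpositive by (3.4). By (3.2), the rest of the window has measure at most

$$
6\sqrt{R/M_l}=\tilde O(M_{l+1}^{-2}),
$$

and on it the integrand is at most $2R(\alpha_j+\beta_j)=\tilde O(M_{l+1}^2M_k^2)$. Each window thus contributes at most $\tilde O(M_k^2)$. There are fewer than $T$ windows, so the third term is at most $\tilde O(M_k^2)$.

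Equation (3.8) now gives $d_j^2\le(d_0+\tilde O(M_k))\,d_j+\tilde O(M_k^2)$, and therefore

$$
d_j\le d_0+\tilde O(M_k). \tag{3.10}
$$

On the other hand, $w_0=-\sum_{j\ne0}v_jw_j$. We have $v_jM_k\le5$ in group $k$, and $\sum_{j\ne0}v_j\le5n/M\le\frac12$. Hence

$$
d_0\le\sum_{j\ne0}v_jd_j\le\tfrac12d_0+\tilde O(1).
$$

Together with (3.10), this proves the claim.

*Step 4: the visits.* Let $E=(D_*-D_0)/(C\theta)$. Since $0<\psi_0<c_0$, condition (2.3) shows that, almost everywhere,

$$
\psi_*=c_*\ \text{ where } E>0,\qquad \psi_*=0\ \text{ where } E<0. \tag{3.11}
$$

By (3.7), $E'=y_*-y_0+\tilde O(1)$ on $[0,T]$. Also $y_*(0)=0$ and $|y_*'|\le2M^2$, so $(E+X_0)'=-w_0+\tilde O(M^2)$ there. The claim gives $\int_0^T|w_0|\,dt\le\sqrt{2T}\,d_0=\tilde O(1)$. Thus the oscillation of $E+X_0$ on $[0,T]$ is $\tilde O(M^2)$.

Take a window with center $\tau$ and generation $l$. By (3.5) with $k=K+2$, the oscillation of $E(t)+M_lB(t-\tau)$ on this window is $\tilde O(M_{l+1}^2)$. For large $M$ this is less than $M_l/2$. Consequently,

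$$
u,u'\in[-3,3],\quad B(u)\ge B(u')+\tfrac12\quad\Longrightarrow\quad E(\tau+u)<E(\tau+u'). \tag{3.12}
$$

Suppose that $E(\tau)\le0$. On $[\frac12,1]$ we have $B\ge B(0)+\frac12$, so $E<0$ on $\tau+[\frac12,1]$. By (3.11), $y_*'=-2M^2$ on that interval, whereas $X_*''=2M^2$.

Suppose instead that $E(\tau\pm2)\ge0$ for one choice of sign. On $[\frac52,3]$ we have $B\le\frac14$, while $B(2)=1$. Hence $E>0$ on $\tau\pm[\frac52,3]$. On that interval $y_*'=2M^2$, whereas $X_*''=-2M^2$.

In either case $w_*$ is affine with slope $\pm4M^2$ on a subinterval of $[0,T]$ of length $\frac12$. This forces

$$
d_*^2\ge\frac12\,(4M^2)^2\,\frac{(1/2)^3}{12}=\frac{M^4}{12},
$$

which contradicts $d_*=\tilde O(M)$ when $M$ is large.

Therefore $E(\tau)>0>E(\tau\pm2)$ for every $\tau\in S_K$. The theorem follows from (3.11) and the continuity of $E$. ∎

**Corollary 3.2.** *Consider problems with exponential lifetimes and finite local limits.*

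(a) *For every $n\ge14$ there is an $n$-cell problem whose optimal plan visits one cell at least $3^{\lfloor(n-8)/6\rfloor}$ times.*

(b) *There are a constant $\delta>0$ and problems with rational data of arbitrarily large binary length $S$ whose optimal plans visit one cell at least $S^{\delta\log S}$ times. Hence no algorithm can list the visits of the optimal plan in time polynomial in the length of the data.*

**Proof.** For (a), take $q=1$ and $K=\lfloor(n-8)/6\rfloor$, and subdivide cell $0$ to bring the number of cells to $n$. Subdivision does not change the optimal plan. For (b), take $q=2^K$. Then $S\le2^{O(K)}$, and there are at least $2^{K^2}$ visits. ∎

**Remark 3.3.** The pattern of visits in Theorem 3.1 persists for all sufficiently close values of the data $(v_j,p_j,r_j,c_j,m)$. Indeed, it follows from (3.6) and from finitely many strict inequalities between $D_*$ and $D_0$, so it suffices to see that $D_j(t)$ is continuous in the data.

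Along a convergent sequence of data, any weak\* limit of optimal plans is feasible for the limiting problem. It is also optimal, because each competitor becomes feasible for the nearby problems after multiplication by a factor tending to $1$. Uniqueness and dominated convergence then give the required continuity.

**Remark 3.4.** One may take all the local limits equal to $1$ if the detection function is allowed to depend on location, as it is in [9]. Give cell $j$ area $v_jc_j$, prior density $p_j/c_j$, and detection function $1-e^{-c_jz}$. The substitution $\psi_j\mapsto\psi_j/c_j$ identifies the two problems.

**Remark 3.5.** The ratios of areas and of local limits in the construction are doubly exponential in $K$. This is why the bound in Corollary 3.2(b) is superpolynomial rather than exponential. The results concern the exactly optimal plan and do not exclude simple plans that are nearly optimal. We do not claim that the base $3^{1/6}$ is best possible.

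## 4. A linear upper bound for plans without local limits

We now show that the local limits are essential to Theorem 3.1. Let $r_j(t)=-f_j'(t)/f_j(t)$. For an exponential lifetime this is the death rate.

**Theorem 4.1.** *Suppose that every $c_j$ is infinite. Suppose also that the functions $r_j$ and the constant $1$ belong to a linear space of continuous functions on $(0,\infty)$ whose nonzero members have at most $d$ zeros. Then the optimal plan visits each cell at most $2(d+1)^2n$ times.*

The hypothesis holds for the following families, with parameters that may vary from cell to cell. The values of $d$ follow from Rolle's theorem, after multiplication by $t$ where needed.

| Lifetimes | Spanning functions | $d$ |
|---|---|---|
| exponential | $1$ | $0$ |
| gamma | $1,\ 1/t$ | $1$ |
| normal, truncated to $(0,\infty)$ | $1,\ t$ | $1$ |
| lognormal | $1,\ 1/t,\ (\log t)/t$ | $2$ |
| Weibull with common shape $\nu$ | $1,\ 1/t,\ t^{\nu-1}$ | $2$ |

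**Proof.** By (2.3) and continuity, $D_j=\max_iD_i$ on $Z_j$. The set $Z_j$ has no isolated points. The function $\log(H_j/H_i)$ is locally Lipschitz, with

$$
\frac{d}{dt}\log\frac{H_j}{H_i}=r_i-r_j+\psi_i-\psi_j\quad\text{a.e.} \tag{4.1}
$$

Call $(s,t)$ a *gap* of $j$ if $s,t\in Z_j$ and $(s,t)$ does not meet $Z_j$.

**Claim.** If a gap of $j$ meets $Z_i$, then $r_i<r_j$ somewhere in the gap.

Suppose that $r_i\ge r_j$ throughout the gap. By (4.1), $H_i/H_j$ is nonincreasing and nonconstant there. The derivative of $D_i-D_j$ with respect to the increasing variable $-D_j$ is $1-H_i/H_j$. Thus $D_i-D_j$ is a nonconstant convex function of that variable. But it is nonpositive at both ends of the gap and nonnegative at an interior point. This is impossible, and the claim is proved.

Fix a cell $i$. For each $j\ne i$, mark those of the following points that exist in $(0,\infty)$:

- $\inf Z_j$ and $\sup Z_j$;
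- if $r_j\not\equiv r_i$, then for each zero $z$ of $r_j-r_i$, the points of $Z_j$ nearest to $z$ in $(0,z]$ and in $[z,\infty)$.

The number $\kappa$ of marks is at most $(2d+2)(n-1)$. Let $I$ be one of the $\kappa+1$ open intervals into which they divide $(0,\infty)$, and assume that $I$ meets $Z_i$.

Suppose that $Z_j$ also meets $I$, where $j\ne i$. Then each point of $I\setminus Z_j$ lies in a gap of $j$, and that gap has an endpoint in $I$. Unless $r_j\equiv r_i$, the function $r_j-r_i$ has no zero in $I$ or in any such gap, since otherwise $I$ would contain a mark. Let

$$
J=\{j\ne i:\ Z_j\cap I\ne\emptyset,\ \ r_j\le r_i\text{ on } I\}.
$$

The claim now has two consequences. First, $Z_i\cap I\subset Z_j$ for every $j\in J$. Second, only cells of $J$ are searched during a gap of $i$ contained in $I$. Define

$$
G=m-\sum_{j\in J}v_j(r_i-r_j).
$$

For $j\in J$ we have $D_j=D_i$ on $Z_i\cap I$. As this set has no isolated points, $H_j=H_i$ on it as well. By (4.1), $\psi_j=r_i-r_j+\psi_i$ a.e. on it, and (2.1)(b) gives $G\ge v_i\psi_i$ a.e. on it. Hence $G\not\equiv0$, and $G$ has at most $d$ zeros.

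Consider a gap of $i$ whose closure lies in $I$. The function $\sum_{j\in J}v_j\log(H_j/H_i)$ vanishes at both ends of the gap. Inside the gap, $\psi_i=0$ and $\sum_{j\in J}v_j\psi_j=m$, so its derivative is $-G$. The gap therefore contains a zero of $G$, and there are at most $d$ such gaps.

Each mark lies in the closure of at most one gap of $i$. Thus cell $i$ has at most $\kappa+d(\kappa+1)$ gaps, and it is visited at most $(d+1)(\kappa+1)\le2(d+1)^2n$ times. ∎

## 5. Example

For each $n\ge2$ we construct a problem with gamma lifetimes and no local limits in which one cell is visited $n-1$ times. The order of growth in Theorem 4.1 is therefore best possible already for $d=1$.

Let $m=1$. Cell $*$ has area $1$ and lifetime density $e^{-t}$. Cells $1,\dots,n-1$ have lifetime density $te^{-t}$. We specify the prior up to a common factor, which does not affect optimality.

The numbered cells are opened one after another, and all open cells are searched at a common rate. The prior density of a new cell is chosen so that, when it opens, its $H_j$ equals that of the cells already open. The open cells then share one function $H$. Let $V$ be their current total area and put $\Delta=\log(H_*/H)$. The plan alternates between two modes.

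*Pause.* Here $\psi_*=0$ and the open cells receive rate $1/V$. Then $\Delta'=1/V-1/t$.

*Sharing.* This mode is used only when $t>V$. Here $\psi_*=(1-V/t)/(1+V)>0$ and the open cells receive rate $\psi_*+1/t$. Then $\Delta'=0$.

Both modes use all the effort. Begin with a pause on $(0,3)$, with only cell $1$ open, and take $v_1=p_1=1$ and $p_*=3e^{-3}$. During this pause $\Delta$ is first positive and then negative, and $\Delta(3)=0$. Moreover,

$$
\int_0^3(H_*-H)\,dt<3e^{-3}-\tfrac14(1-7e^{-6})<0.
$$

Start sharing at time $3$.

Suppose that sharing has lasted for one unit of time at the instant $s$, so that $s>V$ and $\Delta(s)=0$. Begin a pause at $s$. At a time $u\in[s,2s]$, still to be chosen, open a new cell that brings the open area to $2s$. If the pause continues, $\Delta$ increases on $[s,u]$, decreases on $[u,2s]$, and then increases without bound.

The value $\Delta(2s)$ is a continuous, strictly increasing function of $u$. It is negative for $u=s$ and positive for $u=2s$; let $u_1$ be its zero. For $s\le u\le u_1$, let $t_1(u)$ be the unique zero of $\Delta$ in $[2s,\infty)$. The integral

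$$
\int_s^{t_1(u)}(H_*-H)\,dt
$$

is continuous in $u$, negative for $u=s$, and positive for $u=u_1$. Choose $u$ so that it vanishes, and resume sharing at time $t_1(u)>2s$. Repeat this step until all the numbered cells are open, and then share forever.

To check optimality, put $\lambda(t)=\int_t^\infty H$. In every pause, $H_*-H$ is first positive and then negative. Its integral is negative over the initial pause and zero over each later one. Hence $D_*=\lambda$ during sharing and $D_*\le\lambda$ during pauses.

For a numbered cell $j$, we have $H_j\le H$ before it opens and $H_j=H$ afterward. So $D_j\le\lambda$, with equality whenever the cell is searched. Condition (2.3) holds, and the plan is optimal. It has $n-1$ periods of sharing, each of which is a visit to cell $*$.

## Acknowledgment

The model and the optimality conditions in Section 2 are Stone's [9]; allowing local limits in those conditions is routine for finitely many cells. Stone credits the problem to H. R. Richardson and takes the constraints from [10]. Multiplying a pattern recursively across widely separated scales is the general device of [4, 5, 11]. The cancellation of truncated powers in (3.1) is the one used to construct B-splines [1]. Controlling switches by counting zeros in a finite-dimensional function space, as in Section 4, is classical in optimal control [8], and the equal-integral condition on the pauses in Section 5 is the familiar ironing condition [6].

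## References

[1] H.B. Curry and I.J. Schoenberg, "On Pólya frequency functions IV: The fundamental spline functions and their limits", *Journal d'Analyse Mathématique* 17 (1966) 71–107.

[2] J.H. Discenza and L.D. Stone, "Optimal survivor search with multiple states", *Operations Research* 29 (1981) 309–323.

[3] A.T. Fuller, "Relay control systems optimized for various performance criteria", in: *Proceedings of the First IFAC Congress, Moscow, 1960*, Vol. 1 (Butterworths, London, 1961) 510–519.

[4] V. Klee and G.J. Minty, "How good is the simplex algorithm?", in: O. Shisha, ed., *Inequalities III* (Academic Press, New York, 1972) 159–175.

[5] J. Mairal and B. Yu, "Complexity analysis of the Lasso regularization path", in: *Proceedings of the 29th International Conference on Machine Learning* (2012).

[6] R.B. Myerson, "Optimal auction design", *Mathematics of Operations Research* 6 (1981) 58–73.

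[7] T. Nakai, *Contributions to the theory of optimal search*, Dissertation (Osaka University, 1982).

[8] L.S. Pontryagin, V.G. Boltyanskii, R.V. Gamkrelidze and E.F. Mishchenko, *The mathematical theory of optimal processes* (Interscience, New York, 1962).

[9] L.D. Stone, "Necessary and sufficient conditions for optimal solutions to a survivor search problem", *Mathematical Programming Study* 6 (1976) 227–245.

[10] L.D. Stone and H.R. Richardson, "Search for targets with conditionally deterministic motion", *SIAM Journal on Applied Mathematics* 27 (1974) 239–255.

[11] N. Zadeh, "A bad network problem for the simplex method and other minimum cost flow algorithms", *Mathematical Programming* 5 (1973) 255–266.
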